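# Limits of Consistency for Semi-Exact Control Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-exact control functional estimator of South et al. is consistent for integrands in a function space that depends on the target. We study the unregularised estimator on smooth integrands outside that space. The first result concerns independent samples from a univariate, strongly log-concave target with Gaussian-type tails, whose score is smooth apart from one jump in its $j$th derivative. With a Matérn kernel of smoothness $\nu>2$, the estimator is consistent for all smooth integrands with polynomially bounded derivatives if and only if $\nu\le j+3$. For $j+3<\nu\le j+4$ it is asymptotically a random combination of two conditional means. For $\nu>j+4$ it converges to the value of the integrand at the singular point. The second result holds in every dimension $d\ge2$ and allows stationary, $V$-uniformly ergodic sampling. It gives smooth targets, arbitrarily close to the standard Gaussian, for which the estimate of a mean based on the rational quadratic kernel converges to any prescribed non-zero number. For both of these false limits the error diagnostic of South et al. tends to zero.

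## 1 Introduction

Let $p$ be a positive density on $\mathbb R^d$ with computable score $u=\nabla\log p$, and suppose that
$$I(f)=\int f(x)p(x)\,\mathrm dx$$
is to be estimated from sampled states $x^{(1)},\dots,x^{(n)}$. The operator $\mathcal Lg=\Delta g+u\cdot\nabla g$ produces functions of mean zero, provided that $g$ does not grow too quickly. A control functional (Oates et al., 2017) fits a function of the form $c+\mathcal Lg$ to $f$, with $g$ in a reproducing kernel Hilbert space $\mathcal H(k)$, and reports $c$. South et al. (2022) added an unpenalised polynomial to $g$. Their *semi-exact* estimator integrates low-order polynomials without error when $p$ is Gaussian.

Building on Hodgkinson et al. (2020), they proved that under conditions on the sampler the error is $O_P(n^{-1/2})$, provided that
$$f=c+\mathcal L(g+\phi)\quad\text{on }\mathbb R^d \tag{1}$$
for some $g\in\mathcal H(k)$ and some polynomial $\phi$ of the chosen order. The only smoothness they require of the score is continuity. However, (1) is hard to check, and it can fail for $f(x)=x_1$. They also proposed a computable error diagnostic and left open whether it detects non-convergence.

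The existing theory does not say what happens to this estimator when (1) fails. Oates et al. (2019) assume the analogous condition and identify its failure as a topic for further study. Barp et al. (2022) replace it by Sobolev smoothness of $f$, but work on a compact manifold and require the smoothness of $\log p$ to match that of the kernel. Lam and Zhang (2023) admit rougher integrands, for estimators built from ridge regression. For ordinary Sobolev kernels and quasi-uniform points, an overly smooth kernel does not harm the convergence rate (Narcowich et al., 2006; Kanagawa et al., 2020). One might therefore expect that a violation of (1) only slows convergence.

We show that it can change the limit. Theorem 1 treats a class of univariate targets with one singular point and covers every Matérn smoothness $\nu>2$, including the boundary cases. Consistency survives for exactly one unit of $\nu$ beyond the value at which the singularity rules out (1). Two different kinds of inconsistency then follow. Theorem 2 treats the rational quadratic kernel preferred by South et al. It shows that an arbitrarily small smooth perturbation of a Gaussian target can move the limit of an estimated mean arbitrarily far. Both theorems hold at every polynomial order, and both answer the question about non-convergence in the negative.

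Several other weaknesses of kernel methods are related. Kernel Stein discrepancies can overlook mass escaping to infinity (Gorham and Mackey, 2017). They can also be insensitive to the proportions of well-separated modes (Wenliang and Kanagawa, 2020; Bénard et al., 2023). Smooth kernels can produce large quadrature weights (Karvonen et al., 2019). In the present examples the target is log-concave, the samples may be exact, and the estimator can settle on a false value. We know of no earlier result of this kind for control functionals.

Section 2 describes the estimator and the identity on which the analysis rests. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Semi-Exact Control Functionals

Two kernels are considered, each with a fixed length scale $\lambda>0$. The first is the Matérn kernel of smoothness $\nu>2$, for which $\mathcal H(k)$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm. The second is the rational quadratic kernel $k(x,y)=(1+|x-y|^2/\lambda^2)^{-1}$. The norm of $\mathcal H(k)$ is written $\|\cdot\|$.

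Repeated states are discarded, and those that remain are called *nodes*. Fix $r\ge0$ and let $\mathcal P^r$ be the polynomials of degree at most $r$ with no constant term. Let $\mathbf K_0$ be the matrix of the kernel $\mathcal L_x\mathcal L_yk$ at the nodes. It is positive definite, since both kernels have positive spectral density. Let $\mathbf P=[\mathbf 1,\mathbf \Psi]$, where the columns of $\mathbf\Psi$ hold the nodal values of $\mathcal L\phi$ for a basis of $\mathcal P^r$. With $\mathbf f$ the vector of nodal values of $f$, put
$$\mathbf b=(\mathbf P^\top\mathbf K_0^{-1}\mathbf P)^{-1}\mathbf P^\top\mathbf K_0^{-1}\mathbf f,\qquad \mathbf a=\mathbf K_0^{-1}(\mathbf f-\mathbf P\mathbf b),\qquad \mathbf w=\mathbf K_0^{-1}\mathbf P(\mathbf P^\top\mathbf K_0^{-1}\mathbf P)^{-1}\mathbf e_1 .$$
The estimator and the diagnostic of South et al. are
$$I_n(f)=b_1=\mathbf w^\top\mathbf f,\qquad D_n(f)=(\mathbf w^\top\mathbf K_0\mathbf w)^{1/2}(\mathbf a^\top\mathbf K_0\mathbf a)^{1/2}.$$
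The choice $r=0$ gives the ordinary control functional. The formulae need $\mathbf P$ to have full rank, and the proofs show that this holds with probability tending to one in our settings.

### 2.2 An Identity for the Error and the Diagnostic

Define the cost of interpolating a function $h$ by
$$N_n(h)=\min\{\|g\|:\ g\in\mathcal H(k),\ \phi\in\mathcal P^r,\ \mathcal L(g+\phi)=h\text{ at every node}\}.$$
For $c\in\mathbb R$, let
$$E_n(f,c)=\big[\{I_n(f)-c\}^2+D_n(f)^2\big]^{1/2}.$$
Thus $E_n(f,c)\to0$ means that the estimator tends to $c$ and the diagnostic tends to zero.

**Lemma 1.** *If $\mathbf P$ has full rank then, for every $c\in\mathbb R$,*
$$E_n(f,c)=N_n(f-c)/N_n(1). \tag{2}$$

Appendix A derives this from the standard variational description of Sard's method (Wendland, 2004; Karvonen et al., 2018). The true integral plays no special role in (2). The estimator selects whichever constant is cheapest to subtract from $f$.

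## 3 Theoretical Properties and Convergence Assessment

### 3.1 The Exact Range of Consistency in One Dimension

Let $d=1$, let $j\ge1$ be an integer, and assume the following.

- **B1.** The score $u$ belongs to $C^{j-1}(\mathbb R)$, is $C^\infty$ on each of $(-\infty,0]$ and $[0,\infty)$, and satisfies $u^{(j)}(0+)\ne u^{(j)}(0-)$.
- **B2.** On each half-line, $\sup u'<0$ and every derivative $u^{(l)}$, $l\ge1$, is bounded.

Let $\mathcal S$ be the set of $C^\infty$ functions whose derivatives of each order have at most polynomial growth. For $X\sim p$, write $m_\pm(f)=\mathbb E\{f(X)\mid \pm X>0\}$.

**Theorem 1.** *Assume B1 and B2, and let the states be independent draws from $p$. Let $k$ be a Matérn kernel with $\nu>2$, and let $r\ge0$. The following hold for every $f\in\mathcal S$.*

*(i) If $\nu\le j+3$, then $E_n(f,I(f))\to0$ in probability.*

*(ii) If $j+3<\nu\le j+4$, there are random variables $W_n=O_P(1)$, not depending on $f$, such that*
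$$I_n(f)=W_n\,m_+(f)+(1-W_n)\,m_-(f)+o_P(1).$$
*For either sign and every $\epsilon>0$,*
$$\liminf_{n\to\infty}\mathbb P\{E_n(f,m_\pm(f))<\epsilon\}>0 .$$
*Moreover, $\liminf_nE_n(f,m_\pm(f))=0$ almost surely.*

*(iii) If $\nu>j+4$, then*
$$E_n(f,f(0))=O_P\{n^{j+4-\nu}(\log n)^{(\nu-2)/2}+n^{-1}\}.$$

*In particular, $I_n$ is consistent on all of $\mathcal S$ if and only if $\nu\le j+3$.*

The proof, in Appendix C, compares the costs of three defects that a solution $G$ of $\mathcal LG=f-c$ may have. Growth like $1/p$ in a tail costs about $n(\log n)^{(\nu-2)/2}$, because $G$ can be cut off just beyond the extreme node. A non-zero $G'(0)$ creates a singularity that costs about $n^{\nu-j-2}$. A non-zero $G''(0)$ creates a weaker one that costs about $n^{\nu-j-3}$. Removing the growth in both tails forces $c=I(f)$, whereas removing both singularities forces $c=f(0)$. In the middle range only the stronger singularity outweighs the tails, and the two half-lines decouple.

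Part (i) reaches beyond condition (1). If (1) holds and $m_+(f)\ne m_-(f)$, integration over a half-line shows that $G=g+\phi$ has $G'(0)\neq0$. Then $G^{(j+2)}$ has a jump, which is impossible for $g\in H^{\nu+1/2}$ when $\nu\ge j+2$.

As an illustration, take the two-piece normal density $p(x)\propto\exp\{-x^2/(2\sigma_\pm^2)\}$ for $\pm x\ge0$, with $\sigma_+\ne\sigma_-$, so that $j=1$. For $f(x)=x$,
$$I(f)=(2/\pi)^{1/2}(\sigma_+-\sigma_-),\qquad m_\pm(f)=\pm(2/\pi)^{1/2}\sigma_\pm .$$
The mean is estimated consistently exactly when $\nu\le4$. When $\nu>5$ the estimator converges to the mode. The value $\nu=4.5$, used in the kernel comparison of South et al., falls in the middle range. With $\sigma_-=1$ and $\sigma_+=1.001$ the true mean is below $0.001$, yet the estimates almost surely have limit points near both $0.8$ and $-0.8$.

### 3.2 Loss of Polynomial Exactness Near a Gaussian Target

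Let $d\ge2$ and fix $\mu\ne0$. With $F$ the standard normal distribution function, define
$$T_2(x)=\mu x_1-\log\big[\tfrac23\{1+F(x_2)\}\big],\qquad T_l(x)=x_l\quad(3\le l\le d).$$
Fix $t_0\in[0,1)$ and a compactly supported function $\psi$ with Lipschitz derivative, such that $\psi=0$ on $(-\infty,0]$ and $\psi(t)=t^2/2$ on $[t_0,1]$. When $t_0>0$ we may take $\psi\in C^\infty$. The target is
$$p(x)\propto\exp\Big\{-\tfrac12|x|^2+\varepsilon\sum_{l=2}^d\psi(T_l(x))\Big\},\qquad\varepsilon>0. \tag{3}$$

The ratio of $p$ to the standard Gaussian density is $1+O(\varepsilon)$ uniformly, so $I(x_1)=O(\varepsilon)$. Every derivative of $T_l$ of positive order is bounded, so $p$ is strongly log-concave for small $\varepsilon$. For smooth $\psi$, each derivative of the perturbation of $\log p$ is uniformly $O(\varepsilon)$.

**Theorem 2.** *Let $p$ be given by (3), let $f(x)=x_1$ and let $r\ge0$. Suppose the states form a stationary, $V$-uniformly ergodic Markov chain whose invariant density $q$ has $q/p$ bounded away from zero and infinity. Independent sampling from $p$ is a special case.*

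*(i) For the rational quadratic kernel with any $\lambda>0$, there is $c>0$ such that*
$$E_n(f,\mu)=O_P\{\exp(-cn^{1/(5d)})\}.$$

*(ii) If $t_0=0$ and $k$ is a Matérn kernel with $\nu>d+7$, then $E_n(f,\mu)=O_P(n^{1-(\nu-7)/d+\eta})$ for every $\eta>0$.*

The proof is in Appendix D. For $r\ge1$ and $\varepsilon=0$ the estimator returns the exact mean, zero. For every $\varepsilon>0$ it converges to $\mu$, which was chosen freely. Exactness for Gaussian targets therefore gives no error bound for nearby targets that is uniform in $n$. The convergence holds simultaneously for finitely many values of $\lambda$ and $r$, so cross-validation over a fixed finite grid does not prevent it.

### 3.3 Consequences for the Diagnostic

**Corollary 1.** *In the setting of Theorem 1(iii) with $f(0)\ne I(f)$, and in that of Theorem 2 with $\varepsilon$ sufficiently small, $D_n(f)\to0$ in probability while $|I_n(f)-I(f)|$ converges in probability to a positive constant.*

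The proofs also show that the kernel Stein discrepancy $(\mathbf w^\top\mathbf K_0\mathbf w)^{1/2}=1/N_n(1)$ is $o_P(n^{-1})$ in these cases. Monitoring it alone would not reveal the failure either.

## 4 Discussion

Condition (1) cannot be replaced by smoothness of the integrand, even for exact samples from a smooth and nearly Gaussian target. Minimum-norm interpolation trades the regularity of a solution of the Stein equation against its growth in the tails. It is the tail condition that identifies the integral, and a sufficiently smooth kernel can sacrifice it.

The results are asymptotic and concern exact interpolation, as in the theory of South et al. Theorem 1 also holds when $\mathbf K_0$ is replaced throughout by $\mathbf K_0+\tau_n\mathbf I$ with $0\le\tau_n\le n^{4-2\nu}$; see Appendix C.3. We make no claim about stronger regularisation, sample splitting or non-negative weights. Theorem 1 is restricted to one dimension and one singular point. The targets in Theorem 2 are specially constructed, and the condition $\nu>d+7$ is not claimed to be sharp.

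## References

Barp, A., Oates, C. J., Porcu, E. and Girolami, M. (2022). A Riemann–Stein kernel method. *Bernoulli* 28.

Bénard, C., Staber, B. and Da Veiga, S. (2023). Kernel Stein discrepancy thinning: a theoretical perspective of pathologies and a practical fix with regularization. arXiv:2301.13528.

Gorham, J. and Mackey, L. (2017). Measuring sample quality with kernels. *ICML*.

Hodgkinson, L., Salomone, R. and Roosta, F. (2020). The reproducing Stein kernel approach for post-hoc corrected sampling. arXiv:2001.09266.

Jetter, K., Stöckler, J. and Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. *Math. Comp.* 68.

Kanagawa, M., Sriperumbudur, B. K. and Fukumizu, K. (2020). Convergence analysis of deterministic kernel-based quadrature rules in misspecified settings. *Found. Comput. Math.* 20.

Karvonen, T., Kanagawa, M. and Särkkä, S. (2019). On the positivity and magnitudes of Bayesian quadrature weights. *Stat. Comput.* 29.

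Karvonen, T., Oates, C. J. and Särkkä, S. (2018). A Bayes–Sard cubature method. *NeurIPS*.

Lam, H. and Zhang, H. (2023). Doubly robust Stein-kernelized Monte Carlo estimator. *J. Mach. Learn. Res.* 24.

Narcowich, F. J., Ward, J. D. and Wendland, H. (2006). Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.* 24.

Oates, C. J., Cockayne, J., Briol, F.-X. and Girolami, M. (2019). Convergence rates for a class of estimators based on Stein's method. *Bernoulli* 25.

Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. *J. R. Stat. Soc. B* 79.

South, L. F., Karvonen, T., Nemeth, C., Girolami, M. and Oates, C. J. (2022). Semi-exact control functionals from Sard's method. *Biometrika* 109. arXiv:2002.00033.

Sugihara, M. (1997). Optimality of the double exponential formula: functional analysis approach. *Numer. Math.* 75.

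Wendland, H. (2004). *Scattered Data Approximation*. Cambridge University Press.

Wenliang, L. K. and Kanagawa, H. (2020). Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087.

# Supplementary Material

In estimates, $c$ and $C$ are positive constants that may change between lines and do not depend on $n$ or the nodes. The sample size is always taken sufficiently large.

## A Proof of Lemma 1

The least value of $\|g\|^2$ for which $\mathcal Lg$ has nodal values $\mathbf h$ is $\mathbf h^\top\mathbf K_0^{-1}\mathbf h$. Hence $N_n(h)$ is the distance from $\mathbf h$ to the column space of $\mathbf\Psi$, in the inner product defined by $\mathbf K_0^{-1}$. In particular, $N_n^2$ is a quadratic form.

The vector $\mathbf b$ minimises $(\mathbf f-\mathbf P\mathbf b)^\top\mathbf K_0^{-1}(\mathbf f-\mathbf P\mathbf b)$, with minimum $\mathbf a^\top\mathbf K_0\mathbf a$. So $I_n(f)$ minimises the quadratic $c\mapsto N_n(f-c)^2$, and
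$$N_n(f-c)^2=\mathbf a^\top\mathbf K_0\mathbf a+\{I_n(f)-c\}^2N_n(1)^2 .$$
As in the proof of Theorem 1 of South et al., the Schur complement formula gives
$$\mathbf w^\top\mathbf K_0\mathbf w=[(\mathbf P^\top\mathbf K_0^{-1}\mathbf P)^{-1}]_{11}=N_n(1)^{-2}.$$
Dividing the first identity by $N_n(1)^2$ proves (2). ∎

Note that $\mathbf P$ has full rank exactly when $\mathbf\Psi$ has full rank and $N_n(1)>0$.

## B A Decomposition for Matérn Kernels

We use band-limited approximation, in the manner of Narcowich et al. (2006). For $0<\delta\le1$ write $g=g_\delta+g^\delta$, where the Fourier transform of $g_\delta$ is $\hat g(\omega)1\{|\omega|\le1/\delta\}$.

**Lemma 2.** *For a Matérn kernel and any integer $l>\nu$,*
$$\sup|\partial^\alpha g^\delta|\le C\delta^{\nu-|\alpha|}\|g\|\quad(|\alpha|<\nu),\qquad \sup|\partial^\alpha g_\delta|\le C\delta^{\nu-l}\|g\|\quad(|\alpha|\le l).$$

*Proof.* By Fourier inversion and Cauchy–Schwarz, the two suprema are at most $C\|g\|$ times the square roots of
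$$\int_{|\omega|>1/\delta}|\omega|^{2|\alpha|-2\nu-d}\,\mathrm d\omega\qquad\text{and}\qquad\int_{|\omega|\le1/\delta}(1+|\omega|)^{2l-2\nu-d}\,\mathrm d\omega ,$$
respectively. ∎

Taking $\delta=1$ shows that $g$ and its derivatives up to order two are bounded by $C\|g\|$.

## C Proof of Theorem 1

Fix an integer $s>\nu+j+2$ and put
$$R=(\log n)^{1/2},\qquad\gamma=\nu-j-2,\qquad I_\pm(h)=\int_{\pm x>0}hp,\qquad t_n=\begin{cases}nR^{\nu-2},&\nu>3,\\ n^{(\nu-2)/3},&2<\nu\le3.\end{cases}$$
The jump of a function $h$ at zero is written $[h]$. By B2, $-u(x)/x$ and $-\log p(x)/x^2$ lie between positive constants for large $|x|$.

### C.1 The Cost of the Constant Function

**Lemma 3.** *For each $M\ge1$ there are events $A_+,A_-,A_0$ and a constant $c_M>0$ such that*
$$1+N_n(1)\ge c_Mt_n\quad\text{on }A_+\cap A_-, \tag{4}$$
$$1+N_n(1)\ge c_M\max\{n^{\gamma-1},\min(t_n,n^\gamma)\}\quad\text{on }A_\pm\cap A_0. \tag{5}$$
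*On $A_\pm$ the matrix $\mathbf\Psi$ has full rank. Each event has probability at least $1-C/M$, with $C$ independent of $M$. For $A_+$ and $A_0$ this bound holds under independent sampling from any density that is at least $p$ on $[-1,\infty)$, and symmetrically for $A_-$ and $A_0$.*

*Proof.* Call an interval *filled* if each of its $2s$ equal subintervals contains a node.

**Step 1: the events.** Let $y_*$ be the larger solution of $p(y_*)=MR/n$, so that $cR\le y_*\le CR$. Put $v=p/p(y_*)$. Since $\log v$ is concave, vanishes at $y_*$ and is at least $R^2/2$ at zero,
$$v(x)\ge e^{cR(y_*-x)}\quad(0\le x\le y_*),\qquad v(x)\le e^{-cR(x-y_*)}\quad(x\ge y_*). \tag{6}$$

If $\nu>3$, choose $\theta\in(0,1)$ with $\theta(\nu-2)>1$. Otherwise let $\theta=1/2$. Starting from $y_0=0$, form cells $[y_i,y_{i+1}]$ of length $\delta_i=R^{-1}v(y_i)^{-\theta}$ for as long as $y_i\le y_*$. Since $\delta_i\le1/R$ and $|u|\le CR$ on these cells, $p$ varies by a bounded factor on each.

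Let $A_+$ be the event that every cell is filled. Cell $i$ fails with probability at most
$$2s\exp\{-cMv(y_i)^{1-\theta}\}\le CM^{-1}v(y_i)^{-1-\theta}=CM^{-1}R\,\delta_i/v(y_i).$$
By (6), these probabilities sum to at most $CM^{-1}R\int_0^{y_*+1/R}v^{-1}\le C/M$.

Define $A_-$ in the same way on the negative half-line. Let $A_0$ be the event that $[0,M/n]$ and $[-M/n,0]$ are filled, which fails with probability at most $4se^{-cM}$. Only lower bounds on the sampling density have been used. From now on constants may depend on $M$.

**Step 2: the polynomial part.** Work on $A_+$. Let $G=g+\phi$ attain $N_n(1)$, and put $B=1+N_n(1)$ and $S=\sup_{|x|\le y_*}|\phi'(x)|$. Markov's inequality gives $|\phi''|\le CS/R$ on $[-y_*,y_*]$.

At nodes in $[y_*/2,y_*]$ we have $|u|\ge cR$ and $\mathcal LG=1$, so $|\phi'|\le C(B+S/R^2)$ there. For $r\ge1$ these nodes include $r$ points separated by at least $y_*/(4r)$. Lagrange interpolation then gives $S\le C(B+S/R^2)$, and hence $S\le CB$. Therefore
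$$|\phi^{(l)}(x)|\le CB(1+|x|/R)^r\qquad(l\ge1,\ x\in\mathbb R). \tag{7}$$
The same argument shows that $\phi=0$ if $\mathcal L\phi$ vanishes at all nodes. So $\mathbf\Psi$ has full rank.

**Step 3: the residual.** Let $J=[y,y+\delta]$ be filled, with $0\le y\le y_*$ and $\delta\le1/R$. For $x\ge y$ put $\sigma(x)=1+(x-y)/\delta$. Any function $\zeta$ that is smooth on $[y,\infty)$ satisfies, for $0\le l<s$,
$$\delta^l|\zeta^{(l)}(x)|\le C\sigma(x)^s\Big\{\max_{\text{nodes in }J}|\zeta|+\delta^s\sup_{[y,\max(x,y+\delta)]}|\zeta^{(s)}|\Big\}. \tag{8}$$
To see this, apply Lagrange's formula to the Taylor polynomial of $\zeta$ at $y$ of degree $s-1$, using $s$ nodes of $J$ separated by at least $\delta/(2s)$.

Let $\rho=\mathcal LG-1$, which vanishes at the nodes, and let $\rho_\delta=\mathcal L(g_\delta+\phi)-1$. Both $1+x/R$ and $\delta|u(x)|$ are at most $C\sigma(x)$. Lemma 2, B2 and (7) give
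$$|\rho(x)-\rho_\delta(x)|\le CB\delta^{\nu-2}\sigma(x),\qquad|\rho_\delta^{(s)}(x)|\le CB\delta^{\nu-2-s}\sigma(x)^{r+1}.$$
For the polynomial term in the second bound we used $R\le\delta^{-1}\le\delta^{\nu-2-s}$. Applying (8) to $\rho_\delta$ yields
$$|\rho(x)|+\delta^l|\rho_\delta^{(l)}(x)|\le CB\delta^{\nu-2}\sigma(x)^{C}\qquad(x\ge y,\ 0\le l<s). \tag{9}$$

**Step 4: the half-lines.** Use (9) on each cell. Beyond $y_*$, use it with the last cell, whose length is of order $1/R$. This gives
$$\int_0^\infty|\rho|p\le CBR^{2-\nu}p(y_*)\Big[\int_0^{y_*}v^{1-\theta(\nu-2)}+\int_{y_*}^\infty\{1+R(x-y_*)\}^Cv(x)\,\mathrm dx\Big].$$
By (6) the second integral is $O(1/R)$, and so is the first when $\nu>3$. When $\nu\le3$ the first is $O\{p(y_*)^{(\nu-2)/2-1}\}$. In both cases the right side is at most $CB/t_n$.

Since $p\,\mathcal LG=(pG')'$ and $G'$ has polynomial growth, we obtain
$$|I_+(1)+p(0)G'(0)|\le CB/t_n\ \text{ on }A_+,\qquad|I_-(1)-p(0)G'(0)|\le CB/t_n\ \text{ on }A_- , \tag{10}$$
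the second by symmetry. As $I_+(1)+I_-(1)=1$, this proves (4).

**Step 5: the singular point.** On $A_\pm\cap A_0$, the bound (7) holds on the whole line. So (9) applies on both sides of zero with $\delta=M/n$, and
$$|\rho_\delta^{(l)}(0\pm)|\le CB\delta^{\nu-2-l}\qquad(0\le l<s).$$
The function $Z=(g_\delta+\phi)'$ is smooth, and $\rho_\delta=Z'+uZ-1$. By Leibniz's rule,
$$[\rho_\delta^{(j)}]=[u^{(j)}]Z(0),\qquad[\rho_\delta^{(j+1)}]=[u^{(j+1)}]Z(0)+(j+1)[u^{(j)}]Z'(0).$$
Since $[u^{(j)}]\ne0$, it follows that $|Z(0)|\le CBn^{-\gamma}$ and $|Z'(0)|\le CBn^{1-\gamma}$. Hence
$$1=Z'(0)+u(0)Z(0)-\rho_\delta(0)\le CBn^{1-\gamma}.$$
Lemma 2 also gives $|G'(0)|\le|Z(0)|+CB\delta^{\nu-1}\le CBn^{-\gamma}$. Substitution in (10) yields $I_\pm(1)\le CB(t_n^{-1}+n^{-\gamma})$. Together these prove (5). ∎

### C.2 Construction of Interpolants

Let $x_+$ and $x_-$ be the largest and smallest nodes, and let $\pi_\pm$ be the mass of $p$ beyond them. Each $n\pi_\pm$ converges in distribution to a standard exponential variable.

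Let $A_1$ be the event that no node satisfies $|x|\le1/(Mn)$ and that $R/C_1\le\pm x_\pm\le C_1R$. For a suitable $C_1$ depending only on $p$, its probability is at least $1-C/M-o(1)$.

**Lemma 4.** *Fix $h\in\mathcal S$ and $z\in\mathbb R$. Let $l=j+2$. One may instead take $l=j+3$ if $z=0$, and $l=j+4$ if $z=h(0)=0$. On $A_1$,*
$$N_n(h)\le CR^{\nu-2}\Big\{\frac{|z+I_+(h)|}{\pi_+}+\frac{|z-I_-(h)|}{\pi_-}\Big\}+C(n^{\nu-l}+R^C),$$
*where $C$ may depend on $h$, $z$ and $M$.*

*Proof.* Define $G$ by $G(0)=0$ and $p(x)G'(x)=z+\int_0^xhp$. Then $\mathcal LG=h$. We modify $G$ away from the nodes and bound the norm of the result.

**The origin.** The function $G$ is $C^{j+1}$ and is smooth on each closed half-line. Differentiating $G''=h-uG'$ gives $[G^{(j+2)}]=-[u^{(j)}]G'(0)$. If $z=0$ this jump vanishes, and $[G^{(j+3)}]=-(j+1)[u^{(j)}]h(0)$. Thus $G\in C^{l-1}$ in each case.

Let $\chi$ be smooth, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. There are constants $c_i$ such that subtracting
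$$G_0(x)=\sum_{i=l}^sc_i\max(x,0)^i\chi(x)$$
from $G$ leaves a $C^s$ function. Let $m$ be the least integer with $2^m\ge Mn$. Define $\tilde G_0$ by replacing $\chi(x)$ with $\chi(x)-\chi(2^mx)$. It agrees with $G_0$ near every node, and
$$\tilde G_0(x)=\sum_{i=l}^sc_i\sum_{a=0}^{m-1}2^{-ai}\zeta_i(2^ax),\qquad\zeta_i(x)=\max(x,0)^i\{\chi(x)-\chi(2x)\}.$$
Each $\zeta_i$ is smooth with compact support, so $\|\zeta_i(2^a\cdot)\|\le C2^{a\nu}$. Therefore $\|\tilde G_0\|\le C(n^{\nu-l}+\log n)$.

**The tails.** Let $U_\pm$ be smooth functions, supported in $\pm x\ge1$ and equal to $\int_0^x1/p$ for $\pm x\ge2$. Put
$$Q=G-G_0-\{z+I_+(h)\}U_+-\{z-I_-(h)\}U_- .$$
For $x\ge2$ we have $Q'(x)=-\int_0^\infty h(x+t)\{p(x+t)/p(x)\}\,\mathrm dt$. This has polynomial growth, because the ratio is at most $e^{u(0)t-ct^2}$. The equation $Q''=h-uQ'$ gives the same for higher derivatives, and the left tail is similar. So $Q$ is $C^s$, with derivatives of polynomial growth.

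Choose a smooth cutoff $\eta$ equal to one near $[x_-,x_+]$, supported within distance $1/R$ of that interval, and satisfying $|\eta^{(i)}|\le CR^i$. Then $\|\eta Q\|\le R^C$.

Since $-u(x)$ is of order $x$ for large $x$, comparison of derivatives gives, for $x\ge1$ and $0\le i\le s$,
$$|U_+^{(i)}(x)|\le\frac{Cx^{i-1}}{p(x)},\qquad\int_1^x\frac{\mathrm dy}{y^2p(y)^2}\le\frac C{x^3p(x)^2}.$$
As $p(x_++1/R)\ge cp(x_+)$, it follows that $\|\eta U_+\|_{H^i}\le CR^{i-3/2}/p(x_+)$. Interpolation between $H^0$ and $H^s$, followed by $\pi_+\le p(x_+)/|u(x_+)|$, yields
$$\|\eta U_+\|\le CR^{\nu-1}/p(x_+)\le CR^{\nu-2}/\pi_+ .$$
The same holds for $U_-$. Finally, $\tilde G_0+\eta(G-G_0)$ equals $G$ near every node, and the preceding bounds control its norm. ∎

### C.3 Completion of the Proof

Since $M$ is arbitrary, Lemmas 3 and 4 give bounds in probability. In particular, (4) gives $1/N_n(1)=O_P(1/t_n)$, and $\mathbf P$ has full rank with probability tending to one.

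**Part (i).** Take $h=f-I(f)$ and $z=-I_+(h)=I_-(h)$. Then $N_n(h)=O_P(n^\gamma+R^C)$. This is $o_P(t_n)$, because $\gamma\le1$, and $\gamma\le0$ when $\nu\le3$. Lemma 1 gives the result.

**Part (iii).** Take $h=f-f(0)$ and $z=0$. Then $N_n(h)=O_P(t_n+n^{\gamma-2})$, while (5) gives $1/N_n(1)=O_P(n^{1-\gamma})$. Lemma 1 gives the stated rate.

**Part (ii).** Here $1<\gamma\le2$, so $n^{\gamma-1}=o(t_n)$ and $t_n=o(n^\gamma)$. We use $z=0$ throughout. Let $\xi$ be the affine function with $m_+(\xi)=1$ and $m_-(\xi)=0$, and put $W_n=I_n(\xi)$. Then $|W_n|\le N_n(\xi)/N_n(1)=O_P(1)$. The function
$$h=f-m_+(f)\xi-m_-(f)(1-\xi)$$
has $I_\pm(h)=0$, so $N_n(h)=o_P(t_n)$. Hence $I_n(h)=o_P(1)$, which is the stated expansion.

For the next assertion, fix $M'>0$ and condition on $\{\pi_-\ge M'/n\}$. The probability of this event tends to $e^{-M'}$. Conditionally, the nodes are independent, with a density between $p$ and $2p$ on $[-1,\infty)$. The bounds on $x_\pm$ in $A_1$ still hold with probability tending to one. We can therefore fix $M$, independently of $M'$, so that $A_+\cap A_0\cap A_1$ has conditional probability at least $1/2$ for large $n$.

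On this event apply (5), and apply Lemma 4 to $h=f-m_+(f)$, for which $I_+(h)=0$. The result is
$$E_n(f,m_+(f))\le C/M'+o(1),$$
with $C$ independent of $M'$. Taking $M'$ large proves the assertion for $m_+$, and symmetry gives it for $m_-$.

It follows that $E_n(f,m_\pm(f))<\epsilon$ infinitely often with positive probability. That event is unchanged by finite permutations of the states, so it has probability one by the Hewitt–Savage law.

Finally, $f(x)=x$ shows inconsistency in (ii), and $f(x)=x^2$ shows it in (iii). ∎

*Remark.* With $\mathbf K_0+\tau_n\mathbf I$ in place of $\mathbf K_0$ and $\tau_n>0$, Lemma 1 holds for
$$N_n(h)^2=\min_{g,\phi}\Big[\|g\|^2+\tau_n^{-1}\sum_i\{\mathcal L(g+\phi)-h\}^2(x^{(i)})\Big].$$
This cost is no larger than before, so Lemma 4 remains true. In Lemma 3 the nodal residuals are now at most $\tau_n^{1/2}B$. Every interval used there has length $\delta\ge1/n$, so (7) and (9) are unaffected when $\tau_n\le n^{4-2\nu}$.

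## D Proof of Theorem 2

### D.1 A Smooth Solution with the Wrong Constant

Write $\mathcal L_0=\Delta-x\cdot\nabla$ and $\kappa=F'/(1+F)$, so that $\kappa'(y)=-y\kappa(y)-\kappa(y)^2$. The vector fields $X_l=\nabla T_l\cdot\nabla$ are $X_2=\mu\partial_1-\kappa(x_2)\partial_2$ and $X_l=\partial_l$ for $l\ge3$. In this notation
$$\mathcal L=\mathcal L_0+\varepsilon\sum_{l=2}^d\psi'(T_l)X_l .$$
The entire function
$$g_*(x)=-x_1-\mu\int_0^{x_2}\frac{\mathrm dy}{\kappa(y)}$$
satisfies $X_lg_*=0$ for every $l$. Since $(1/\kappa)'-y/\kappa=1$,
$$\mathcal Lg_*=\mathcal L_0g_*=x_1-\mu. \tag{11}$$
The function $g_*$ grows too quickly for the right side to be forced to have mean zero. We shall show that it is nevertheless much cheaper to interpolate $x_1-\mu$ than to interpolate $1$.

### D.2 A Local Obstruction for the Constant Function

Consider the non-empty open sets
$$O_1=\{T_i<0\text{ for all }i\},\qquad O_l=\{t_0<T_l<1,\ T_i<0\text{ for }i\ne l\}\quad(2\le l\le d).$$
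Given $G$, define on all of $\mathbb R^d$
$$\rho_1=\mathcal L_0G-1,\qquad\rho_l=\rho_1+\varepsilon T_lX_lG\quad(2\le l\le d).$$
Then $\rho_l=\mathcal LG-1$ on $O_l$.

**Lemma 5.** *There is $c>0$ such that, for every $G$ that is smooth near the origin,*
$$\max_{1\le l\le d}\ \max_{|\alpha|\le5}|\partial^\alpha\rho_l(0)|\ge c .$$

*Proof.* Denote the maximum by $\Theta$, and put $e_l=X_lG$. Since $T_l(0)=0$ and $\nabla T_l(0)\ne0$, we may use $T_l$ as a local coordinate. The identity $\varepsilon T_le_l=\rho_l-\rho_1$ then bounds the derivatives of $e_l$ at zero, up to order four, by $C\Theta$.

Write $x=x_1$, $y=x_2$ and $\mathcal A=\partial_x^2-x\partial_x+\partial_y^2-y\partial_y$. Let $\approx$ denote equality near zero up to a linear combination of the derivatives of $\rho_1,e_2,\dots,e_d$ of order at most two, with smooth coefficients that do not depend on $G$. From
$$\mathcal AG-1=\rho_1-\sum_{l\ge3}(\partial_l-x_l)e_l$$
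we obtain $\mathcal AG\approx1$ and $X_2\mathcal AG\approx0$. Also $\mathcal AX_2G=\mathcal Ae_2\approx0$. Direct calculation gives
$$\mathcal AX_2-X_2\mathcal A=X_2-2\kappa'\partial_y^2-(\kappa''-y\kappa')\partial_y .$$
Put $v=\partial_yG$. Since $\kappa'(0)=-\kappa(0)^2\ne0$, it follows that
$$\partial_yv\approx\beta v,\qquad\beta=-\frac{\kappa''-y\kappa'}{2\kappa'}.$$

Now differentiate $\mu\partial_xG=\kappa v+e_2$ with respect to $y$ and, separately, with respect to $x$. This gives
$$\partial_xv\approx av,\qquad\partial_x^2G\approx\kappa av/\mu,\qquad\text{where }a=(\kappa'+\kappa\beta)/\mu$$
depends only on $y$. Consequently $1\approx\mathcal AG\approx\ell v$, where $\ell=\kappa(a-x)/\mu+\beta-y$ is affine in $x$.

Let $Y=\partial_x-a$, so that $Yv\approx0$. We have the exact identity
$$a^2=Y^21=Y^2(1-\ell v)+\ell\,Y(Yv)+2(\partial_x\ell)\,Yv .$$
Its right side involves only derivatives of $\rho_1,e_2,\dots,e_d$ of order at most four. Thus $a(0)^2\le C\Theta$.

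At $y=0$ we have $\kappa'=-\kappa^2$ and $\kappa''=-\kappa+2\kappa^3$. Hence $\beta=\kappa-1/(2\kappa)$ there, and $a(0)=-1/(2\mu)\ne0$. ∎

### D.3 Properties of the Nodes

The density $q$ is at most a constant times the standard Gaussian density. A union bound shows that, with probability tending to one, all coordinates of all nodes are at most $(2\log n)^{1/2}$ in modulus. We work on this event.

By stationarity and $V$-uniform ergodicity, the lag-$t$ covariance of the indicator of a set $A$ is at most $\min\{q(A),Ce^{-ct}\}$. Chebyshev's inequality for the number of visits to $A$ therefore gives
$$\mathbb P(A\text{ contains no node})\le\frac{C\log\{2/q(A)\}}{nq(A)}. \tag{12}$$

Call a cube $Q$ *$s$-filled* if each of its $(4ds^2)^d$ congruent subcubes contains a node. Markov's inequality, applied in each coordinate, then gives
$$\sup_Q|\varpi|\le2\max_{\text{nodes in }Q}|\varpi|\qquad\text{for every polynomial }\varpi\text{ of degree at most }s. \tag{13}$$
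This is the norming-set argument of Jetter et al. (1999).

Let $G=g+\phi$ attain $N_n(1)$ and put $B=1+N_n(1)$. For either kernel, the derivatives of $g$ up to order two are bounded by $C\|g\|$. By (12), a fixed cube in $O_1$ is $(r+1)$-filled with probability tending to one. At its nodes, $|\mathcal L_0\phi|=|1-\mathcal L_0g|\le CB$. The operator $\mathcal L_0$ is injective on $\mathcal P^r$, since it multiplies the leading homogeneous part of a polynomial by minus its degree. So (13) bounds all coefficients of $\phi$ by $CB$. It also shows that $\mathbf\Psi$ has full rank.

### D.4 Rational Quadratic Kernel

**The function space.** The kernel is a scale mixture of Gaussians, with spectral density proportional to
$$S(\omega)=\int_0^\infty t^{-d/2}\exp\{-t-\lambda^2|\omega|^2/(4t)\}\,\mathrm dt ,$$
and $\|g\|^2$ is proportional to $\int|\hat g|^2/S$. The inequality $t+\lambda^2|\omega|^2/(4t)\ge\lambda|\omega|$, applied to half of the exponent, shows that $\int e^{\lambda|\omega|/2}S<\infty$. Each $g\in\mathcal H(k)$ therefore extends holomorphically to $|\operatorname{Im}z|<\lambda/4$, with $|g(z)|\le C\|g\|$.

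Restricting the integral to $1\le t-\lambda|\omega|/2\le2$ gives $S(\omega)\ge ce^{-2\lambda|\omega|}$. Suppose that $g$ is holomorphic near $\{\max_l|\operatorname{Im}z_l|\le\lambda\}$ and has Gaussian decay on that set. Shifting contours and using Plancherel's theorem, we obtain
$$\|g\|^2\le C\sum_{y\in\{-\lambda,\lambda\}^d}\int|g(x+\mathrm iy)|^2\,\mathrm dx. \tag{14}$$

**Upper bound.** We damp $g_*$ without changing its first two derivatives at the nodes. The construction uses Blaschke products for a strip, a standard tool in quadrature theory (for example, Sugihara, 1997). Put
$$\Pi_l(z)=\prod_i\tanh^4\frac{\pi(z-x_l^{(i)})}{4\lambda},\qquad g_n(x)=g_*(x)\prod_{l=1}^d\exp\{-x_l^2\,\Pi_l(x_l)\}.$$
The difference $g_n-g_*$ vanishes to fourth order at each node. By (11), $\mathcal Lg_n=x_1-\mu$ there.

On the strip $|\operatorname{Im}z|\le\lambda$ we have $|\Pi_l|\le1$. If also $|\operatorname{Re}z|\ge C\log n$, each factor is within $n^{-2}$ of one, so $|\Pi_l-1|\le1/10$. Hence, throughout the strip,
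$$|\exp\{-z^2\Pi_l(z)\}|\le\exp\{C(\log n)^2-0.9(\operatorname{Re}z)^2\}.$$
Since $F$ is bounded on the strip, $|g_*(z)|\le C(1+|z|)\exp\{(\operatorname{Re}z_2)^2/2\}$ on the product of strips. Now (14) gives
$$N_n(x_1-\mu)\le\|g_n\|\le\exp\{C(\log n)^2\}. \tag{15}$$

**Lower bound.** Take $G$ and $B$ from Section D.3. Fix a product $\Omega$ of open complex rectangles that contains the origin and meets every $O_l$. If the rectangles are thin enough, each $\rho_l$ is holomorphic on $\Omega$ and bounded there by $CB$.

Fix small real cubes $Q_l\subset O_l\cap\Omega$. By Cauchy's estimates we can choose them so that, for every $s$, the Taylor polynomial of $\rho_l$ of degree $s$ at the centre has error at most $CB2^{-s}$ on $Q_l$.

Let $s=\lfloor n^{1/(5d)}\rfloor$. By (12), all the $Q_l$ are $s$-filled except with probability $O(s^{4d}n^{-1}\log n)=o(1)$. Since $\rho_l$ vanishes at the nodes in $Q_l$, (13) gives $\sup_{Q_l}|\rho_l|\le CB2^{-s}$.

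We next use the two-constants theorem. If a holomorphic function is bounded by one on a rectangle and by $\epsilon\le1$ on a fixed segment inside it, then it is bounded by $\epsilon^\vartheta$ on a fixed compact subset, where $\vartheta>0$ depends only on the sets. Apply this in each variable in turn. It gives $|\rho_l|\le CBe^{-cs}$ on a fixed polydisc about zero.

Cauchy's estimates and Lemma 5 now imply $1\le CBe^{-cs}$. Hence $N_n(1)\ge\exp(cn^{1/(5d)})$ with probability tending to one, and in particular $\mathbf P$ has full rank. Together with (15) and Lemma 1, this proves (i).

### D.5 Matérn Kernels

**Upper bound.** Multiply $g_*$ by a smooth cutoff that equals one near $\{\max_l|x_l|\le(2\log n)^{1/2}\}$, vanishes beyond unit distance from that cube, and has derivatives bounded uniformly in $n$. Each derivative of $g_*$ is at most a polynomial times $e^{x_2^2/2}$. By (11),
$$N_n(x_1-\mu)\le(\log n)^C\exp\big[\tfrac12\{(2\log n)^{1/2}+1\}^2\big]=n^{1+o(1)}.$$

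**Lower bound.** Fix an integer $s>\nu$ and put $\delta=n^{-1/d+\eta'}$, with $\eta'>0$ small. We have $t_0=0$, and the vectors $\nabla T_l(0)$ are linearly independent. So each $O_l$ contains a cube $Q_l$ of side $c\delta$ inside the ball of radius $\delta$ about zero. By (12), these cubes are $s$-filled with probability tending to one.

Take $G=g+\phi$ and $B$ from Section D.3, and form $\rho_{l,\delta}$ as $\rho_l$, with $g_\delta+\phi$ in place of $G$. By Lemma 2, $|\rho_{l,\delta}|\le CB\delta^{\nu-2}$ at the nodes in $Q_l$, and its derivatives of order $s$ are at most $CB\delta^{\nu-2-s}$ on the unit ball.

The Taylor polynomial of $\rho_{l,\delta}$ at zero of degree $s-1$ is therefore at most $CB\delta^{\nu-2}$ at those nodes. By (13) the same bound holds on $Q_l$. Rescaling by $\delta$ gives
$$|\partial^\alpha\rho_{l,\delta}(0)|\le CB\delta^{\nu-7}\qquad(|\alpha|\le5).$$
Lemma 5, applied to the smooth function $g_\delta+\phi$, yields $B\ge c\delta^{7-\nu}$. In particular $\mathbf P$ has full rank. Since $\eta'$ is arbitrary, Lemma 1 proves (ii). ∎
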